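# One Dimension Short: Optimal Latent Geometry and the Gaussian Multi-Bubble Problem with $d+2$ Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator that covers $m$ separated modes loses precision along the walls of a partition of its Gaussian latent space $\mathbb R^d$. When $m\le d+1$, the Gaussian multi-bubble theorem identifies the best partition as the simplicial cluster. This paper solves the first case outside that range, $m=d+2$ cells of equal measure, in all sufficiently large dimensions. The minimizer is unique up to rotation and relabelling, and it breaks the symmetry between the cells. It is a flat *bipyramidal cluster*, in which two cells lie at positive distance and every other pair shares a wall. Its perimeter exceeds the simplicial value by $(1+o(1))/(2m^2\sqrt{\log m})$. We deduce the optimal precision, and the limiting latent geometry of optimal generators, when the latent space is one dimension too small for a simplex.

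## 1. Introduction

GANs and VAEs produce samples by applying a continuous map to a Gaussian vector. If the data have several separated modes, the latent points near the walls between modes are sent outside the data support (Khayatkhoei et al., 2018; Tanielian et al., 2020). A good generator must therefore keep the Gaussian area of these walls small.

Issenhuth et al. (2023) connected this requirement with the theorem of Milman and Neeman (2022). For $m\le d+1$, the least-area partition of Gaussian space into $m$ equal cells is the Voronoi diagram of a centred regular simplex. Issenhuth et al. asked what happens when $m>d+1$, and explored the question by training GANs.

The obstacle is that the multi-bubble inequality does not depend on the dimension. It remains true for $m>d+1$, but it is no longer attained. A sharp bound must detect that a dimension is missing. For $m=d+2$ this is a very small effect: it changes the perimeter by less than the area of a single wall, among about $m^2/2$ walls.

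The contributions of this paper are as follows.

- We determine the least-perimeter partition of Gaussian $\mathbb R^d$ into $d+2$ equal cells for all large $d$, and prove that it is unique. Competitors are arbitrary partitions of finite perimeter.
- We compute the cost of the missing dimension.
- We show that asymptotically optimal generators must separate two of their modes completely in the latent space, even though the data treat all modes alike.

## 2. Related Work

### 2.1 Notation

**Partitions.** Let $\gamma$ be the standard Gaussian measure. A partition $\mathcal A=(A_1,\dots,A_m)$ consists of sets of finite Gaussian perimeter and positive masses $p_i=\gamma(A_i)$. The interface $\Sigma_{ij}$ is the intersection of the reduced boundaries of $A_i$ and $A_j$. Its Gaussian area is $a_{ij}$, and
$$P(\mathcal A)=\sum_{i<j}a_{ij}.$$
The perimeter of the equal-mass simplicial cluster is $I_m=\mathbb E\max_{i\le m}g_i/\sqrt2$, where the $g_i$ are independent standard Gaussians.

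**Generators.** The modes are points $X_1,\dots,X_m$ of a Euclidean space, at mutual distance $D$. The precision of a generator $G$ is $\alpha_G=\sum_i\gamma(G^{-1}(X_i))$. Following Issenhuth et al. (2023), we call $G$ *well-balanced* if the terms of this sum are equal.

### 2.2 Multi-bubble problems

Milman and Neeman (2022) solved the Gaussian problem, with uniqueness, for all masses and $2\le m\le d+1$. Schechtman (2012) had found the order of magnitude $\sqrt{\log m}$ for even $m\le2d$. The preprints arXiv:2612.38858, arXiv:2612.13811 and arXiv:2612.50625 extend multi-bubble comparisons to other spaces. The Gaussian theorem recovered in that line of work has the same range $m\le d+1$.

Exact solutions beyond the simplicial range are rare in any geometry. One example is the planar Euclidean quadruple bubble (Paolini and Tortorelli, 2020). To our knowledge, no equal-mass Gaussian minimizer with $m>d+1$ was known in any dimension $d\ge2$.

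### 2.3 Tools

Proposition 3.1 below is not claimed as new. Comparisons in which interfaces are weighted by distances between labels appear in arXiv:2612.50625. Concavity in the Gram matrix, and the idea of proving it by filling cycles with triangles, appear for partitions of a ball in arXiv:2612.13811. We include a proof of the Gaussian version that we need.

The heat-flow argument goes back to Bakry and Ledoux (1996), and its use for stability follows Eldan (2015). Brakke (1991) showed that high dimension can protect a cone against the creation of a new interface. Our last step is modelled on the dead-core principle for equations with strong absorption (Vázquez, 1984).

## 3. Bipyramidal Structure in Push-Forward Generative Models

### 3.1 Flat partitions and the bipyramidal cluster

Given sites $U=(u_1,\dots,u_m)$ and offsets $h\in\mathbb R^m$, put $\ell_i(y)=\langle u_i,y\rangle+h_i$. The associated *flat partition* has cells $\{\ell_i=\max_j\ell_j\}$. For a probability vector $p$, define
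$$\Phi(U,p)=\inf_h\Big\{\int\max_i\ell_i\,d\gamma-\langle h,p\rangle\Big\}.$$
For distinct sites and positive $p$, the optimal offsets are those that give the cells the masses $p$.

**Proposition 3.1.** *For every partition of a Gaussian space with masses $p$, and all sites $U$ in any Euclidean space,*
$$\sum_{i<j}|u_i-u_j|\,a_{ij}\ \ge\ \Phi(U,p).$$

**Definition 3.2.** Let $m=d+2$. Let $u_3,\dots,u_m$ be a regular simplex with unit edges, centred at the origin of a hyperplane of $\mathbb R^d$. Let $u_1=-u_2$ be the two points at distance $1$ from all its vertices. Thus
$$|u_1|^2=\tfrac12(1+1/d),\qquad |u_j|^2=\tfrac12(1-1/d)\quad(j\ge3).$$
The *bipyramidal cluster* $\mathcal B$ is the flat partition with these sites and offsets $(-\theta,-\theta,0,\dots,0)$, where $\theta$ makes all masses equal.

Put $r(y)=\max_{j\ge3}\langle u_j,y\rangle\ge0$. For $\theta\ge0$, the two apex cells are
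$$\{\pm\langle u_1,y\rangle\ge r(y)+\theta\}.$$
At $\theta=0$ each has mass $1/(d+1)>1/m$. Hence the balancing value is positive, and the apex cells do not touch. In the plane, $\mathcal B$ has two triple junctions joined by a segment.

### 3.2 Optimality when one dimension is missing

**Theorem 3.3 (Gaussian multi-bubble theorem with $d+2$ cells).** *There is $d_0$ such that the following holds for $d\ge d_0$ and $m=d+2$. Every partition $\mathcal A$ of $\mathbb R^d$ into $m$ cells of Gaussian measure $1/m$ satisfies*
$$P(\mathcal A)\ge P(\mathcal B).$$
*Equality holds only if $\mathcal A=\mathcal B$ up to an orthogonal map, a relabelling and null sets. Moreover, as $d\to\infty$,*
$$P(\mathcal B)=I_m+\frac{1+o(1)}{2m^2\sqrt{\log m}}.\tag{1}$$

**Corollary 3.4 (Optimal generators).** *Fix $d=m-2\ge d_0$. As $L\to\infty$, the supremum of the precision over well-balanced $L$-Lipschitz generators on $\mathbb R^d$ is*
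$$1-\frac DL\big(P(\mathcal B)+o(1)\big).$$
*Every sequence of such generators attaining this expansion has a subsequence along which the sets $G^{-1}(X_i)$ converge in measure to the cells of a rotated and relabelled copy of $\mathcal B$.*

The proofs are in Appendix A. The proof of the theorem has three steps.

1. In any partition that does as well as $\mathcal B$, the missing dimension forces two cells to have barycentres at an obtuse angle, bounded away from a right angle.
2. Cutting these two cells apart shows that any advantage over the flat bipyramid is much smaller than a certain first-moment deficit.
3. Under Brownian localization, that deficit is the drift of the advantage. A positive advantage could therefore be doubled repeatedly while the masses and barycentres barely move, which is impossible.

**What if $d$ is small?** For every $d\ge2$, Proposition 3.1 shows that $\mathcal B$ is optimal among partitions in which some pair of cells has no interface. We use large $d$ to deal with the partitions in which all pairs touch. We conjecture that Theorem 3.3 holds with $d_0=2$.

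**What if $m\ge d+3$?** The theorem suggests that further missing dimensions are paid for by further pairs of opposite cells. For $m=2d$ and large $d$, this points to the cross-polytope. We do not prove this.

## 4. Conclusion

When a large latent space is one dimension too small for a simplex, the optimal partition still has convex cells and flat walls. It gives up exactly one adjacency. The resulting loss of precision is positive but very small.

**Limitations.** The constant $d_0$ is not computed. The theorem concerns equal masses. The corollary concerns equidistant point modes in the limit of large Lipschitz constant, and makes no claim about training.

## A. Technical results: proofs

### A.1 Moments and localization

Write $\beta=\sqrt{2\log m}$. The letters $c,C$ denote positive absolute constants. In all estimates $m$ is large, and $o(1)$ terms are uniform in the indices.

Let $\varphi$ and $N$ be the standard normal density and distribution function, and let $\iota=\varphi\circ N^{-1}$. Gaussian isoperimetry states that $\operatorname{Per}(E)\ge\iota(\gamma(E))$. We have $\iota(v)\sim v\sqrt{2\log(1/v)}$ as $v\to0$.

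Families of vectors are matrices of columns, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $u_{ij}=u_i-u_j$. The projection onto zero-sum vectors of $\mathbb R^m$ is $\Pi$. Graph Laplacians are inverted on that subspace.

Let $n_{ij}$ be the unit normal to $\Sigma_{ij}$ pointing into $A_i$. Surface integrals carry the Gaussian weight. The first moments of a partition are
$$b_i=\int_{A_i}y\,d\gamma=\sum_j\int_{\Sigma_{ij}}n_{ij},\qquad M=(b_1,\dots,b_m).$$
For sites $U$ in the same space, with the optimal offsets for $p$, define the *misplacement*
$$\operatorname{Mis}(U):=\Phi(U,p)-\langle U,M\rangle=\sum_i\int_{A_i}\big(\max_j\ell_j-\ell_i\big)\,d\gamma\ge0.\tag{2}$$

By Kantorovich duality, $\Phi(U,p)$ is the maximal correlation between $\gamma$ and the law giving mass $p_i$ to $u_i$. It depends on $U$ only through the distances. It is continuous in $(U,p)$, including where masses vanish.

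Suppose that the sites are distinct and no three are collinear. Let $c_{ij}$ be the area of the interface $ij$ in the flat partition with masses $p$, divided by $|u_{ij}|$. Let $K$ be the Laplacian with weights $c_{ij}$. Then $\partial p/\partial h=K$, and the flat partition has moment matrix $UK$. Hence
$$\Phi(U,p)=\operatorname{tr}(UKU^\top),\qquad \nabla_p^2\Phi=-K^{-1}.$$
For an arbitrary partition with masses $p$, define its *frame* and *deficit* relative to $U$ by
$$W=MK^{-1},\qquad \delta=\Phi(U,p)-\operatorname{tr}(WKW^\top).$$
Note that $W\mathbf 1=0$ and $\langle W,M\rangle=\operatorname{tr}(WKW^\top)$.

Let $B_t$ be a Brownian motion, and put $\mathcal A^t=(\mathcal A-B_t)/\sqrt{1-t}$ for $0\le t<1$. Its masses satisfy
$$dp_i(t)=\langle b_i(t),dB_t\rangle/\sqrt{1-t}.$$
The process $a_{ij}(t)/\sqrt{1-t}$ is the integral over $\Sigma_{ij}$ of the conditional density of $B_1$. It is therefore a continuous martingale. The same holds if the interface carries a fixed bounded weight. Itô's formula gives
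$$d\,\frac{\Phi(U,p(t))}{\sqrt{1-t}}=\frac{\delta(t)}{2(1-t)^{3/2}}\,dt+d(\text{local martingale}).\tag{3}$$

**Lemma A.1.** *Suppose $1/(2m)\le p_i\le2/m$ and $T\le\beta^{-3/2}$. With probability $1-o(1)$, for all $i$ and all $t\le T$,*
$$|\log(p_i(t)/p_i)|\le C\beta^2\sqrt T.$$
*If $T\le\beta^{-8}$, the same holds for the bound $m|b_i(t)-b_i|\le C\beta^3\sqrt T$.*

*Proof.* For a set $E$ of measure $v\le1/2$, hypercontractivity gives
$$\Big|\int_Ey\,d\gamma\Big|\le Cv\sqrt{\log(1/v)},\qquad \Big\|\int_E(y\otimes y-\mathrm{Id})\,d\gamma\Big\|\le Cv\log(1/v).$$
While $m^{-2}\le p_i(t)\le1/2$, the drift and quadratic variation rate of $\log p_i(t)$ are thus $O(\beta^2)$. While $p_i(t)\asymp1/m$, the martingale $b_i(t)/\sqrt{1-t}$ has quadratic variation rate $O(\beta^4/m^2)$. Apply the dimension-free Gaussian tail bound for continuous martingales (Kallenberg and Sztencel, 1991) and a union bound. ∎

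### A.2 Proof of Proposition 3.1

By continuity, we may assume that the sites are affinely independent.

**Concavity in the Gram matrix.** Fix $p$. Let $U(s)$ be a smooth path of affinely independent sites in $\mathbb R^{m-1}$ whose Gram matrix is affine in $s$. Let $h(s)$ be the corresponding offsets.

For a set $S$ of indices, consider the face on which all $\ell_i$, $i\in S$, are maximal. Let $\mu_S$ be its Gaussian surface measure divided by the Jacobian of the differences of these $\ell_i$. Its total mass $c_S$ is positive, and this notation agrees with $c_{ij}$. Writing $\partial_k=\partial/\partial h_k$, we have
$$\partial_k\int f\,d\mu_S=-\int f\,d\mu_{S\cup\{k\}}\quad(k\notin S),\qquad\sum_k\partial_kc_S=0.\tag{4}$$

Put $f_{ij}=\langle\dot u_{ij},y\rangle+\dot h_i-\dot h_j$. The masses are constant, so $\sum_j\int f_{ij}\,d\mu_{ij}=0$. Also $\langle u_{ij},\ddot u_{ij}\rangle=-|\dot u_{ij}|^2$. Differentiating $\dot\Phi=\sum_i\langle\dot u_i,b_i\rangle$ gives
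$$\ddot\Phi=\sum_{i<j}\Big(\int f_{ij}^2\,d\mu_{ij}-c_{ij}|\dot u_{ij}|^2\Big).$$

There is an antisymmetric array $\alpha$ such that $\tau_{ijk}=\alpha_{ij}+\alpha_{jk}+\alpha_{ki}$ satisfies
$$\sum_{k\ne i,j}c_{ijk}\tau_{ijk}=\int f_{ij}\,d\mu_{ij}.$$
Indeed, the left side is a symmetric nonnegative operator applied to $\alpha$. Its kernel consists of the arrays $x_i-x_j$, and the right side is orthogonal to these.

For each pair $i<j$, let $Z_{ij}(x)$ be the integral of $\exp(xf_{ij}-x^2|\dot u_{ij}|^2/2)$ against $\mu_{ij}$, after replacing $h_k$ by $h_k+x\tau_{ijk}$ for $k\ne i,j$. The domain is jointly convex in $(x,y)$. The integrand, including the Gaussian density, is jointly log-concave. By Prékopa's theorem, $Z_{ij}$ is log-concave. Since $Z_{ij}'(0)=0$, it follows that
$$0\ge Z_{ij}''(0)=\int f_{ij}^2\,d\mu_{ij}-c_{ij}|\dot u_{ij}|^2-2\sum_k\tau_{ijk}\int f_{ij}\,d\mu_{ijk}+\sum_{k,l}\tau_{ijk}\tau_{ijl}\,\partial_k\partial_lc_{ij}.$$

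Sum over $i<j$. The third terms cancel because $f_{ij}+f_{jk}+f_{ki}=0$. In the last terms, (4) gives $\partial_k\partial_lc_{ij}=c_{ijkl}$ for $k\neq l$. The terms with $k=l$ belonging to one triple add up to $-\tau_{ijk}^2\sum_lc_{ijkl}$. Each quadruple therefore contributes
$$-c_{ijkl}(\tau_{jkl}-\tau_{ikl}+\tau_{ijl}-\tau_{ijk})^2=0.$$
Thus $\ddot\Phi\le0$. By continuity, $\Phi$ is concave on all Gram matrices.

**The flow.** The gradient of $\Phi$ in the Gram matrix is $K/2$. Concavity and (2) give, for the frame of any partition,
$$2\langle W,M\rangle\le2\Phi(W,p)\le\Phi(U,p)+\operatorname{tr}(WKW^\top).$$
Hence $\delta\ge0$, and (3) yields $\Phi(U,p)\le\mathbb E\Phi(U,p(t))/\sqrt{1-t}$.

Let $Q_t=\Phi(U,p(t))/\sum_{i<j}|u_{ij}|a_{ij}(t)$. It is bounded, by $\Phi(U,p)\le\sum_i|u_i|\iota(p_i)$ and Gaussian isoperimetry. Fubini's theorem gives
$$\frac{\mathbb E\Phi(U,p(t))}{\sqrt{1-t}}=\sum_{i<j}|u_{ij}|\int_{\Sigma_{ij}}\mathbb E[Q_t\mid B_1=y].$$
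Given $B_1=y\in\Sigma_{ij}$, write $B_t=ty+\sqrt{t(1-t)}\,Z$ with $Z$ standard Gaussian. For fixed $Z$, De Giorgi's blow-up theorem shows that $\mathcal A^t$ converges to two complementary half-spaces as $t\to1$. For these, the numerator and denominator of $Q$ agree. Lower semicontinuity of the weighted perimeter gives $\limsup Q_t\le1$. The reverse Fatou lemma finishes the proof. ∎

**Lemma A.2.** *Relative to any distinct sites $U$ with no three collinear,*
$$\delta\ge\sum_{i<j}c_{ij}\big(|w_{ij}|-|u_{ij}|\big)^2+2\operatorname{Mis}(W).$$

*Proof.* Apply Proposition 3.1, with sites $W$, to the flat partition of $U$. This gives $\Phi(W,p)\le\sum c_{ij}|u_{ij}||w_{ij}|$. Expand the square. ∎

### A.3 The two model clusters

From now on $m=d+2$. Let $I(p)$ and $J(p)$ denote $\Phi(U,p)$ for the regular unit simplex with $m$ vertices and for the bipyramid, respectively. All interfaces of $\mathcal B$ correspond to unit edges, so $P(\mathcal B)=J(\mathbf 1/m)$.

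**Lemma A.3.**

*(a) For the simplex, suppose that all masses are $m^{-1+o(1)}$, or that the offsets have oscillation at most $1/\beta$. Then $c_{ij}=(\sqrt2+o(1))\beta p_ip_j$. In the second case $p_i\asymp1/m$.*

*(b) For the bipyramid, suppose $\max_i|mp_i-1|\le c_1$, a small absolute constant. Then $\operatorname{osc}h\le1/\beta$, $c_{12}\le m^{-2}$, and $c_{ij}\asymp\beta/m^2$ for all other pairs. For two such mass vectors,*
$$\operatorname{osc}(h-h')\le C(m/\beta)\max_i|p_i-p_i'|.$$

*(c) We have $\theta\asymp1/(\beta m)$, and (1) holds.*

*Proof.* (a) Realize $\sqrt2\,\ell_i$ as $g_i-k_i$. Normalize the offsets so that the numbers $q_i=1-N(k_i)$ sum to $1$. Then
$$p_i=\int\varphi(t+k_i)\prod_{l\ne i}N(t+k_l)\,dt,\qquad c_{ij}=\sqrt2\int\varphi(t+k_i)\varphi(t+k_j)\prod_{l\ne i,j}N(t+k_l)\,dt.$$

We claim that $k_i=(1+o(1))\beta$. This is immediate under the second hypothesis. Under the first, the index with largest $q_i$ has $p_i\ge q_i\prod_{l\ne i}(1-q_l)\ge e^{-2}q_i$. Hence all $k_i\ge(1-o(1))\beta$. The probability that $\max_i(g_i-k_i)\le-1$ is then at most $\exp(-e^{\beta/2})$. So $p_i/2\le1-N(k_i-1)$, which proves the claim.

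Substitute $t=s/\beta$. Then $\varphi(t+k_i)\sim\beta q_ie^{-s}$, and the products tend to $\exp(-e^{-s})$. The range $t\le-1$ is negligible. For $-\beta\le s\le0$, the densities are at most $2\beta q_ie^{2|s|}$ and the products are at most $C\exp(-e^{|s|/2})$. For $s\ge0$, the densities are at most $2\beta q_ie^{-s/2}$. Dominated convergence gives $p_i\sim q_i$ and $c_{ij}\sim\sqrt2\beta q_iq_j$.

(b) First suppose that $0\le h_i\le1/\beta$. Conditioning on one hyperplane $\ell_i=\ell_j$ does not affect the differences between the remaining base functions. Their average has conditional mean $o(1)$ and variance $O(1/m)$. Hence $r\ge\beta/3$ outside conditional probability $e^{-m^c}$.

Where $r\ge\beta/3$, the two apex functions cannot both be maximal. So $c_{12}$ is negligible. Likewise, $c_{1j}$ differs negligibly from its value for the simplex obtained by deleting $u_2$, and symmetrically for $c_{2j}$. The apex coordinate is independent of the base functions, so the apex cells remove a fraction $o(1)$ of each base interface. Part (a), with $m-1$ and $m-2$ vertices, gives the stated bounds on $c_{ij}$.

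Evaluate $\dot p=K\dot h$ at the largest and smallest coordinates of $\dot h$. Those bounds give
$$\operatorname{osc}\dot h\le C(m/\beta)\max_i|\dot p_i|.$$
At $h=0$ the masses are $1/m+O(m^{-2})$. Integrating along segments of mass vectors proves (b).

(c) As the apex offsets decrease from $0$ to $-\theta$, each apex mass falls by $1/(m(m-1))$, at a rate comparable to $\beta/m$. This gives the size of $\theta$.

The convex function $F(s)=\int\max(r,|\langle u_1,y\rangle|-s)\,d\gamma+2s/m$ has minimum $P(\mathcal B)$ at $\theta$, and $F'(0)=O(m^{-2})$. Hence $P(\mathcal B)=F(0)+O(m^{-3})$. The identity $\max(r,|x|)=\max(r,x)+\max(r,-x)-r$ gives $F(0)=2I_{m-1}-I_{m-2}$. Finally, substituting $v=m(1-N(t))$,
$$2I_{m-1}-I_{m-2}-I_m=\frac1{\sqrt2}\int N^{m-2}(1-N)^2\,dt=\frac{1+o(1)}{\sqrt2\,\beta m^2}.\qquad∎$$

For a frame $W$, put $e_{ij}=|w_{ij}|^2-1$ for $i\ne j$, $e_{ii}=0$, and $H=W^\top W-\Pi/2$. Parts (b) and (c) of the next lemma are the only places where the ambient dimension is used.

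**Lemma A.4.**

*(a) We have $e_{ij}=H_{ii}+H_{jj}-2H_{ij}$ and $\|H\|\le\|e\|/2$. If $\|e\|\le m^{1/10}$, then $|w_i|^2=1/2+o(1)$. If moreover $K_{ii}\asymp\beta/m$ and $c_{ij}=O(\beta/m^2)$, then $b_i=K_{ii}(w_i+o(1))$.*

*(b) A frame in $\mathbb R^d$ has $\|H\|\ge1/2$.*

*(c) Let $W$ be a frame in $\mathbb R^d$ with $|w_{12}|\ge1$. Suppose that $\zeta^2=\sum_{\{i,j\}\ne\{1,2\}}e_{ij}^2$ is below a small absolute constant. Then some orthogonal image $U$ of the bipyramid satisfies $\|W-U\|\le C\zeta$.*

*Proof.* (a) The first identity gives $H=-\Pi e\Pi/2$, so $H_{ii}=O(\|e\|/\sqrt m)$. In $b_i=K_{ii}w_i-\sum_jc_{ij}w_j$, the sum has norm at most $C\|W\|_{\rm op}\beta m^{-3/2}=o(\beta/m)$.

(b) The zero-sum space has dimension $d+1$, so $H$ has the eigenvalue $-1/2$.

(c) Put $z=|w_{12}|^2$, and replace every other $e_{ij}$ by zero. This changes the Gram form by $O(\zeta)$. On the zero-sum space, the new form has eigenvalues
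$$\frac z2,\qquad\frac12\ \ (d-1\text{ times}),\qquad\frac{2+2/d-z}{2+4/d}.$$
Since $W^\top W$ is singular there, $z=2+2/d+O(\zeta)$. The Gram matrices of $W$ and of the bipyramid thus differ by $O(\zeta)$.

Both have spectrum in $\{0\}\cup[1/3,\infty)$, where the square root is Lipschitz. Their square roots therefore differ by $O(\zeta)$ in Hilbert–Schmidt norm. By polar decomposition, this bounds the distance between the two configurations after the best orthogonal map. ∎

### A.4 Two cells point away from each other

**Proposition A.5.** *There is $c_0\in(0,1)$ with the following property for large $d$. If an equal-mass partition of $\mathbb R^d$ has $P\le P(\mathcal B)$, then all $|b_i|\ge\beta/(2m)$, and some pair satisfies $\cos\angle(b_i,b_j)\le-c_0$.*

*Proof.* Throughout this proof, $K,W,\delta$ are relative to the **simplex**. Put $\mathcal E=P-I(p)$, which is nonnegative by Proposition 3.1. By (1) and (3),
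$$\mathbb E\,\mathcal E(t)+\frac12\int_0^t\mathbb E\,\delta(s)\,ds\le\mathcal E(0)\le\frac C{\beta m^2}.\tag{5}$$

**Step 1: the frame predicts the normals.** Let $K_a$ be the Laplacian of the actual areas $a_{ij}$, and let $U_0$ be the centred simplex. Take a symmetric matrix $R$ with $R\mathbf 1=0$, and apply Proposition 3.1 to $U=U_0(\mathrm{Id}+R)$. Using $\Phi(U,p)\ge\langle U,U_0K\rangle$ and $|u_{ij}|\le(1+|u_{ij}|^2)/2$, we obtain
$$\langle R,K-K_a\rangle\le2\mathcal E+\tfrac12\operatorname{tr}(R^2K_a).$$
Optimizing over $R$ gives
$$\|K-K_a\|^2\le4\mathcal E\,\|K_a\|_{\rm op}.\tag{6}$$
Expanding the square also gives
$$\operatorname{Tilt}(W):=\sum_{i<j}\int_{\Sigma_{ij}}|n_{ij}-w_{ij}|^2=2\mathcal E+\delta+\langle K_a-K,H\rangle.\tag{7}$$

Call a partition *good* if its masses are $m^{-1+o(1)}$ and $\mathcal E,\delta\le m^{-1.98}$. For a good partition, Lemmas A.2 and A.3 give $\|e\|\le m^{0.02+o(1)}$. By (6), $\|K-K_a\|\le m^{-1.49+o(1)}$. Consequently,
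$$\operatorname{Tilt}(W)\le m^{-1.45},\qquad K_a\succeq m^{-1-o(1)}\Pi.\tag{8}$$

**Step 2: the frame is nearly constant under localization.** By (5), some $t_0\le m^{-0.01}$ has $\mathbb E\delta(t_0)\le Cm^{-1.99}$. Markov's inequality and Lemma A.1 provide a good realization of $\mathcal A^{t_0}$ with $\mathcal E\le C/(\beta m^2)$, whose masses and moments are within $o(1/m)$ of the original ones. By Lemma A.4(a), its moments have lengths $(1+o(1))\beta/m$. This proves the first assertion.

Restart the process from this realization. Inequality (5) still holds. If the second assertion were false, then along a sequence of dimensions we would have
$$\min_{i\ne j}\cos\angle(b_i,b_j)\ge-o(1).\tag{9}$$
We will deduce that, for each fixed $x\ge1$,
$$\liminf\frac{m^2}{\beta}\,\mathbb E\,\delta(x/\beta^2)\ge\frac cx.\tag{10}$$
Since $\int_1^\infty dx/x$ diverges, this contradicts (5) by Fatou's lemma.

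Put $t=x/\beta^2$. We may assume $\mathbb E\delta(t)\le m^{-1.99}$. Then $\mathcal A^t$ is good with probability $1-o(1)$.

The tilt of the *initial* frame $W$ on $\mathcal A^t$, divided by $\sqrt{1-t}$, is a martingale. So this tilt is at most $m^{-1.4}$ with probability $1-o(1)$. Compare $W$ and $W(t)$ with the same normals, and use (8). This gives $\|W(t)-W\|\le m^{-0.19}$. Hence, with probability $1-o(1)$,
$$\|H(t)-H\|=o(1).\tag{11}$$

**Step 3: the heavy cells detect the missing dimension.** Put $\hat b_i=b_i/|b_i|$ and $F_i=\exp(\beta\langle\hat b_i,B_t\rangle-x/2)$. Then $\mathbb EF_i^2=e^x$. Hypercontractivity gives
$$\mathbb E\,p_i(t)^2\le p_i^{2/(1+t)}=p_i^2(e^x+o(1)).$$
Jensen's inequality gives
$$\mathbb E[p_i(t)F_i]=\int_{A_i}e^{\beta t\langle\hat b_i,y\rangle-\beta^2t^2/2}\,d\gamma\ge p_i(e^x-o(1)).$$
Therefore $\mathbb E(mp_i(t)-F_i)^2=o(1)$.

Let $S=\{i:mp_i(t)\ge e^{x/2}\}$ and $q=1-N(\sqrt x)$. Each index belongs to $S$ with probability $q+o(1)$. By (9), each pair belongs to $S$ with probability at least $q^2-o(1)$.

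By Lemma A.4(a) and the bound on $\|H\|$, all but $o(m^2)$ pairs have $\langle\hat b_i,\hat b_j\rangle=o(1)$. Thus
$$\big\|\mathbb E(\mathbf 1_S-q\mathbf 1)(\mathbf 1_S-q\mathbf 1)^\top\big\|=o(m).$$
In particular, $|S|\ge qm/2$ with probability $1-o(1)$. Since $H\mathbf 1=0$, also $\mathbb E|H\mathbf 1_S|^2=o(m)\|H\|^2$.

Let $\Pi_S$ project onto the zero-sum vectors supported on $S$. We have
$$\|\Pi_SH\Pi_S\|^2\ge\sum_{i,j\in S}H_{ij}^2-\frac{2|H\mathbf 1_S|^2}{|S|}.$$
So $\xi=\|\Pi_SH\Pi_S\|^2/\|H\|^2\in[0,1]$ has mean at least $q^2-o(1)$. By Lemma A.4(b) and (11), with probability $1-o(1)$,
$$\sum_{i,j\in S}e_{ij}(t)^2\ge4\|\Pi_SH(t)\Pi_S\|^2\ge\xi-o(1).$$

On $S$ we have $c_{ij}(t)\ge\beta e^x/m^2$. Also $(|w_{ij}|-1)^2\ge c\min(1,e_{ij}^2)$. Lemma A.2 now gives
$$\mathbb E\delta(t)\ge c\beta m^{-2}e^x(q^2-o(1)).$$
Since $e^xq^2\ge c/x$, this is (10). ∎

### A.5 Cutting the two cells apart

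From now on, $K,W,\delta$ are relative to the **bipyramid** with apexes $1,2$. Call a partition of $\mathbb R^d$ *admissible* if
$$\max_i|mp_i-1|\le1/\beta,\qquad\cos\angle(b_1,b_2)\le-c_0/2.$$
Its *advantage* is $\Delta=J(p)-P$.

Apply Proposition 3.1, with the bipyramid sites, to the simplicial cluster of masses $p$. Only the interface $12$ has weight different from $1$. Therefore
$$\Delta\le J(p)-I(p)\le C\beta/m^2.\tag{12}$$

**Lemma A.6 (Surgery).** *In an admissible partition, let $E_i\subset A_i$, $i=1,2$, have finite perimeter. Suppose that $A_1\setminus E_1$ and $A_2\setminus E_2$ have no common interface, and that $E=E_1\cup E_2$ has measure $V\le m^{-1.9}$. Let $\sigma$ be the total area of the cuts between $E_i$ and $A_i\setminus E_i$. Then*
$$\Delta\le\sigma-\tfrac1{10}\operatorname{Per}(E).$$

*Proof.* The case $V=0$ is Proposition 3.1. Otherwise, make $E$ a new cell. Give it a site of length $1/2$ in an additional orthogonal direction. This site is within $0.87$ of all the others, and every remaining interface has unit weight. The new weighted perimeter is thus at most
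$$P+\sigma-0.13\operatorname{Per}(E).$$

Let $p'$ be the masses of the remaining cells, divided by $1-V$. In $\mathbb R^{d+1}$, assign to the new site the half-space of mass $V$ in the additional direction. Divide the rest by the flat bipyramid with masses $p'$. By (2), the new value of $\Phi$ is at least $(1-V)J(p')+\iota(V)/2$.

Let $h'$ be the offsets for $p'$. By Lemma A.3(b) and the usual bound on a Gaussian maximum, $\int\max_j\ell_j'\,d\gamma-h_i'\le0.71\beta$. Testing the definition of $J(p)$ with $h'$ gives
$$J(p)\le(1-V)J(p')+0.71\beta V.$$
Proposition 3.1 now yields
$$\Delta\le\sigma-0.13\operatorname{Per}(E)+0.71\beta V-\iota(V)/2.$$
Since $\iota(V)\ge1.37\beta V$, the last two terms total at most $0.02\,\iota(V)\le0.02\operatorname{Per}(E)$. ∎

Fix $\varepsilon\in(0,1/100)$ with $(1-8\varepsilon)^2\ge1-c_0/3$, and put $\kappa=\varepsilon/20$.

Suppose that an admissible partition has $\delta\le m^{-2+\kappa}$. Lemma A.2 gives $\|e\|=o(m^\kappa)$, where $e_{12}$ is bounded by the triangle inequality. Lemma A.4(a) then gives
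$$1\le|w_{12}|\le\sqrt2+o(1),\qquad|w_1+w_2|^2\le1-c_0/3.\tag{13}$$
If $\delta\le m^{-2-\kappa}$, Lemma A.4(c) gives, after an orthogonal change of coordinates,
$$\|W-U\|^2\le Cm^2\delta/\beta,\tag{14}$$
where $U$ is the bipyramid. In that case $|w_1+w_2|^2\le m^{-\kappa}$.

**Lemma A.7.** *Consider an admissible partition with $\delta\le m^{-2+\kappa}$. Let $\ell_i=\langle w_i,y\rangle+h_i$ have the optimal offsets for $\Phi(W,p)$. Outside a set of measure $e^{-m^\kappa}$,*
$$\max_i\ell_i\ge\max_ih_i+(1-6\varepsilon)\beta/\sqrt2.$$

*Proof.* Normalize so that $\max_ih_i=h_k=0$. The variables $Y_i=\sqrt2\,\ell_i$ have variances $1+o(1)$, and their squared off-diagonal covariances sum to at most $m^{2\kappa}$. Let $S$ contain $k$ and every index involved in an off-diagonal covariance larger than $m^{-2\kappa}$ in absolute value. Then $|S|\le m^{6\kappa}+1$.

Lowering the offsets in $S$ and using optimality shows that the maximum is attained only in $S$ with probability at most $\sum_{i\in S}p_i\le2|S|/m$.

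We claim that at least $m^{1-3\varepsilon}$ of the $Y_i$ have mean at least $-2\varepsilon\beta$. Suppose not, and condition on a value $Y_k\in[(1-\varepsilon)\beta,\beta]$. Outside $S$ the means change by $o(1)$. The probability that a variable outside $S$ reaches $Y_k$ is then at most
$$m^{1-3\varepsilon-(1-\varepsilon)^2+o(1)}+m^{1-(1+\varepsilon)^2+o(1)}=o(1).$$
But $Y_k$ lies in this interval with probability at least $m^{-1+\varepsilon}\gg|S|/m$. This contradiction proves the claim.

At least $m^{1-3\varepsilon}/2$ of these variables lie outside $S$. Their correlations are at most $\varrho=2m^{-2\kappa}$. By Slepian's lemma, their standardized maximum dominates $\sqrt{1-\varrho}\,\max_ig_i+\sqrt\varrho\,g_0$. The probabilities that $\max_ig_i\le(1-2\varepsilon)\beta$ and that $\sqrt\varrho\,g_0\le-\varepsilon\beta$ are both $o(e^{-m^\kappa})$. ∎

**Proposition A.8.** *Every admissible partition satisfies*
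$$\Delta\le m^{-\kappa/2}\delta+e^{-m^\kappa}.\tag{15}$$
*If also $\max_i|mp_i-1|\le m^{-2}$ and $0<\delta\le\exp(-m^{\kappa/20})$, then*
$$\Delta\le\delta\exp\big(-(\log(1/\delta))^{1/10}\big).\tag{16}$$
*An admissible partition with $\delta=0$ is an orthogonal image of the flat bipyramid with its masses. If also $\max_i|mp_i-1|\le m^{-2}$, it has $\Delta=0$.*

*Proof of (15).* If $\delta\ge m^{-2+\kappa}$, use (12). Otherwise put $\psi(y)=\langle w_{12},y\rangle/|w_{12}|$ and
$$E(s)=(A_1\cap\{\psi<s\})\cup(A_2\cap\{\psi>-s\}),\qquad V(s)=\gamma(E(s)).$$

By (2) and Lemma A.2, the points whose own affine function is more than $1$ below the maximum have measure at most $\delta/2$. Exclude them, and exclude the exceptional set of Lemma A.7. Every remaining point of $E(\varepsilon\beta)$ satisfies
$$\langle w_1+w_2,y\rangle\ge(1-8\varepsilon)\sqrt2\,\beta.$$
By (13), this half-space has measure at most $m^{-2}$. If $\delta\le m^{-2-\kappa}$, its measure is at most $e^{-m^\kappa}$. In either case,
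$$V(\varepsilon\beta)\le2m^\kappa\delta+2e^{-m^\kappa}\le m^{-1.9}.$$

For almost every $s\in(0,\varepsilon\beta)$, the cut has area $V'(s)$. Lemma A.6 and Gaussian isoperimetry give $V'\ge\Delta+\beta V/10$. Integration yields
$$V(\varepsilon\beta)\ge\frac{10\Delta}\beta\,(m^{4\kappa}-1),$$
which proves (15).

*Proof of (16).* We now use cuts that follow the apex cones all the way to their tips. By (14),
$$\operatorname{Mis}(U)=\tfrac12\delta+\tfrac12\operatorname{tr}\big((U-W)K(U-W)^\top\big)\le Cm\delta.\tag{17}$$
By Lemma A.3, the offsets for $p$ are within $o(\theta)$ of those of $\mathcal B$, so the flat apex cells do not touch. Together with (2), these two facts also prove the assertions about $\delta=0$.

Put $\rho=r+\theta/2$ and $\chi=\langle u_1,y\rangle/\rho$. For $0<s\le1/2$, redefine
$$E(s)=(A_1\cap\{\chi<s\})\cup(A_2\cap\{\chi>-s\}),\qquad Z(s)=\int_{E(s)}\frac{d\gamma}\rho.$$
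On $E(1/2)$, the integrand in (2) is at least $\rho/2\ge\theta/4$. Hence (17) gives
$$\gamma(E(1/2))\le m^3\delta\le\sqrt\delta,\qquad Z(1/2)\le m^5\delta.$$
Where $|\chi|\le1/2$, we have $|\nabla\chi|\le2/\rho$. The coarea formula and Lemma A.6 give, almost everywhere,
$$2Z'(s)\ge\Delta+\tfrac1{10}\operatorname{Per}(E(s)).\tag{18}$$

We need the following Hardy inequality, valid for every set $E$ of finite perimeter:
$$\int_E\frac{d\gamma}\rho\le C\log m\,\Big(\gamma(E)+\frac{\operatorname{Per}(E)}{\sqrt m}\Big).\tag{19}$$
To prove it, put $\hat u_j=u_j/|u_j|$ and $y_j=\langle\hat u_j,y\rangle$ for $j\ge3$. The $y_j$ sum to zero, so the average of $|y_j|$ is at most $3r$. By Jensen's inequality,
$$\frac1\rho\le\frac Cd\sum_{j\ge3}\frac1{|y_j|+\theta}.$$
Let $f(t)=\operatorname{sign}(t)\log(1+|t|/\theta)$ on $[-1,1]$. Extend it linearly to vanish at $\pm2$, and by zero beyond. Then
$$\frac1{|t|+\theta}\le f'(t)-tf(t)+C\log m.$$
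The vector field $d^{-1}\sum_jf(y_j)\hat u_j$ has norm at most $C\log m/\sqrt m$. Its Gaussian divergence is $d^{-1}\sum_j(f'(y_j)-y_jf(y_j))$. The divergence theorem proves (19).

Put $\lambda=\sqrt{\log(1/\delta)}\ge m^{\kappa/40}$. Gaussian isoperimetry gives $\gamma(E(s))\le C\operatorname{Per}(E(s))/\lambda$. If $\lambda\le m^2$, combine this with (19). If $\lambda>m^2$, combine it with $1/\rho\le C\beta m$. In both cases,
$$\operatorname{Per}(E(s))\ge80\lambda^{1/5}Z(s).$$
Since $Z$ is nondecreasing, (18) can be integrated to give
$$m^5\delta\ge Z(1/2)\ge\Delta\,\frac{e^{2\lambda^{1/5}}-1}{8\lambda^{1/5}}.$$
This proves (16). ∎

### A.6 Proof of Theorem 3.3

Let $\mathcal A_0$ have equal masses and $P(\mathcal A_0)\le P(\mathcal B)$. Relabel the pair from Proposition A.5 as $1,2$. Define the *displacement* between two partitions as
$$\max_i\ m\big(|p_i-p_i'|+|b_i-b_i'|\big).$$
Every partition of $\mathbb R^d$ within displacement $1/\beta$ of $\mathcal A_0$ is admissible. We first show that
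$$\Delta\le0\quad\text{for every partition within displacement }m^{-2}/2\text{ of }\mathcal A_0.\tag{20}$$

Put $s_*=\exp(-m^{\kappa/10})$ and
$$\eta(s)=\begin{cases}\exp\big(-(\log(1/s))^{1/11}\big),&0<s\le s_*,\\4m^{-\kappa/2},&s>s_*.\end{cases}$$
Proposition A.8 gives
$$\Delta\ge s/2\quad\Longrightarrow\quad\delta\ge s/\eta(s).\tag{21}$$
For $s>s_*$, this holds within displacement $1/\beta$ of $\mathcal A_0$, by (15). For $s\le s_*$, it holds within displacement $m^{-2}$: either $\delta\ge\sqrt s$, or (16) applies.

**Doubling the advantage.** Suppose that a partition has $\Delta=s>0$, and write $\eta=\eta(s)$. Suppose that (21) holds within displacement $\beta^4\sqrt\eta$ of it. We claim that some partition within this displacement has advantage $2s$.

Localize, and stop at the first time $\tau$ when $\Delta$ leaves $(s/2,2s)$, the displacement reaches $\beta^4\sqrt\eta$, or $t=T:=8\eta$. By Lemma A.1, the second reason has probability $o(1)$. By (3) and (21), the process $\Delta(t)/\sqrt{1-t}$ has drift at least $s/(2\eta)$ before $\tau$.

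If the value $2s$ were never reached, optional stopping would give
$$s+4s\,\mathbb P(\tau=T)\le s+\frac s{2\eta}\,\mathbb E\tau\le\frac{s/2+o(1)s+2s\,\mathbb P(\tau=T)}{\sqrt{1-T}}.$$
This is impossible, since $T=o(1)$. The claim follows.

**Iteration.** Suppose that (20) fails, and double repeatedly.

The steps with $s\le s_*$ have total displacement at most
$$\beta^4\sum_{k\ge0}\sqrt{\eta(2^{-k}s_*)}=o(m^{-2}),$$
however small the initial advantage was. At most $2m^{\kappa/10}$ further steps bring the advantage to $1$. Their total displacement is at most
$$C\beta^4m^{\kappa/10-\kappa/4}=o(1/\beta).$$
Thus (21) is available at every step. We arrive at an admissible partition with $\Delta\ge1$, contradicting (12). This proves (20), and in particular $P(\mathcal A_0)=P(\mathcal B)$.

**Uniqueness.** Localize $\mathcal A_0$ until the displacement reaches $m^{-2}/2$, the advantage reaches $-1$, or $t=1/2$. This stopping time $\tau$ is almost surely positive. By (3) and (20),
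$$0=\Delta(0)\le-\frac12\,\mathbb E\int_0^\tau\delta(t)\,dt.$$
The deficit is continuous and nonnegative, so $\delta(0)=0$. By Proposition A.8, $\mathcal A_0$ is an orthogonal image of $\mathcal B$. Expansion (1) was proved in Lemma A.3. ∎

### A.7 Proof of Corollary 3.4

Put $\epsilon=D/L$. The sets $S_i=G^{-1}(X_i)$ are at mutual distance at least $\epsilon$. Let $O$ be the complement of their union, so that $\gamma(O)=1-\alpha_G$.

**Upper bound on precision.** We use the usual multiphase compactness argument (Baldo, 1990). The functions
$$f_i=\big(1-\operatorname{dist}(\cdot,S_i)/\epsilon\big)_+$$
satisfy $|\nabla f_i|\le\mathbf 1_O/\epsilon$ almost everywhere. Consider well-balanced generators with $\epsilon\to0$ and $\gamma(O)/\epsilon$ bounded. By BV compactness, a subsequence of $(S_i)$ converges in measure to an equal-mass partition $\mathcal A$.

Any vague limit of $\epsilon^{-1}\gamma|_O$ dominates the Gaussian perimeter measure of each $A_i$. It therefore dominates the area measure on the union of the interfaces. Hence
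$$\liminf\,(1-\alpha_G)/\epsilon\ge P(\mathcal A)\ge P(\mathcal B).$$
If equality holds, Theorem 3.3 identifies $\mathcal A$.

**Lower bound on precision.** Move every wall of every cell of $\mathcal B$ inward by $\epsilon'/2$, where $\epsilon'=\epsilon+\epsilon^2$. Adjust $\theta$ by $O(\epsilon)$ so that the remaining masses are equal. The lost mass is $\epsilon P(\mathcal B)+o(\epsilon)$.

By Kirszbraun's theorem, the map sending the shrunken cells to the points $X_i$ extends to a $(D/\epsilon')$-Lipschitz map into their convex hull. Move its values towards the centre of that hull by the fraction $\nu\min\{1,\operatorname{dist}(\cdot,\text{shrunken cells})\}$. For sufficiently small $\nu>0$, the resulting map is $L$-Lipschitz and takes the value $X_i$ exactly on the $i$th shrunken cell. It is well-balanced and has the required precision. ∎
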